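\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{con}{Condition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Instance}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}

\title{Moment identities, dimension and generic identifiability of mixed membership models with weighted responses and a fixed number of items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
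\maketitle

\begin{abstract}
The Weighted Grade of Membership (WGoM) model requires a subject's $J$ responses to be conditionally independent, with means that mix $K$ class profiles. It leaves the response distributions free. We study what this implies for the joint law of the responses when $J$ is fixed and the membership distribution is unknown. We find all moment identities implied by given profiles whose entries lie strictly inside the response range. For responses with $Q$ values and $2\le K\le J$, we prove that the model has dimension
\[
\min\Big\{Q^J-1,\ K(J-K+1)-1+\sum_{k<K}\tbinom Jk(Q-1)^{J-k}\Big\}.
\]
For generic profiles and a generic membership distribution, the affine span of the profiles and the smallest number of classes are identified whenever $K\le J-2$. This bound is sharp for binary responses when $J\ge4$. It rises to $J-1$ for curved response families, such as the Binomial with at least two trials and the Normal, even though the family is not known. By comparison, the Ledermann bound for covariances is about $J-\sqrt{2J}$. For $Q\ge3$ and $2\le K\le J-2$, a generic law in the model also determines the numerical weights of the categories, up to affine maps. At regular laws with finitely many response values, we obtain an efficient estimator of the span, a chi-square test of the model, and a consistent estimator of $K$.
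\end{abstract}

\section{Introduction}\label{sec1}
Questionnaires, tests and rating platforms record the responses of $N$ subjects to $J$ items. A response may be a yes or a no, a level of agreement, or a signed or continuous rating. A common aim is to explain such data by a few latent classes. The latent class model \cite{goodman} puts each subject in one class. The Grade of Membership (GoM) model \cite{woodbury} gives each subject a vector of weights on the classes. It has been fitted by Bayesian methods \cite{erosheva,gu} and, more recently, by spectral methods \cite{chengu,chenhuanggu}.

Qing \cite{qing} proposed the Weighted Grade of Membership (WGoM) model, which keeps only the mean structure of GoM. Responses are independent, the expected $N\times J$ response matrix is $\Pi\Theta'$ for a membership matrix $\Pi$ and an item matrix $\Theta$, and the response distribution is arbitrary. That paper shows that any finite set of response values can be accommodated. It also shows that the expected matrix determines $(\Pi,\Theta)$ when $\Theta$ has full rank and every class has a pure subject. A method for choosing $K$ with a theoretical guarantee is left open there.

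These results concern the expected matrix, which can be learned only when each subject answers many items. The membership error bound in \cite{qing} is of order $\sqrt{\log(N+J)/J}$ at a fixed signal level. In a survey, however, the questionnaire is fixed and only the sample grows. The anxiety data in \cite{qing}, for example, have $N=5401$ and $J=50$. What such data reveal is the joint law of one subject's responses. Since neither the response distribution nor the membership distribution is specified, it is not clear how much the model says about this law. Can the model be refuted? How many classes can $J$ items distinguish? Does it matter which numbers are attached to the categories?

For covariance-based factor analysis, the first two questions have classical answers. The dimension of the model is known \cite{shapiro,dss}. The span of $d$ loading vectors is generically identified when $(J-d)^2>J+d$, and not when the inequality is reversed \cite{ledermann,bekker}. This is the Ledermann bound, and it applies to the covariances of WGoM with $d=K-1$. Less is known about the full response law. GoM is equivalent to a constrained latent class model with exponentially many classes \cite{erosheva}. Kovtun et al.\ \cite{kovtun04,kovtun07}, whose setting is closest to ours, leave the membership distribution free and recover the span of the profiles from a partly observed moment matrix. Their sufficient conditions allow about $J/2$ classes for binary items. Gu et al.\ \cite{gu} prove identifiability under Dirichlet memberships. We know of no formula for the dimension, and no sharp identification threshold, even for binary GoM with a free membership distribution. This paper contributes the following.
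\begin{itemize}
\item \emph{Observable content.} For given profiles with entries strictly inside the response range, every moment identity follows from one explicit family of conditional mean restrictions (Theorem \ref{thm:id}). With finitely many response values and nondegenerate parameters, these restrictions are also locally sufficient (Proposition \ref{prop:local}). We find the dimension of the model for all $Q\ge2$ and $2\le K\le J$ (Theorem \ref{thm:dim}).
\item \emph{Identification thresholds.} For generic profiles and membership distributions, the affine span of the profiles is identified when $K\le J-2$, and also when $K=J-1$ if the response family is curved (Theorem \ref{thm:main}). Under nondegeneracy conditions, identification fails at $K=J-1\ge3$ for linear families, including all binary ones, and at $K=J$ for finitely many response values.
\item \emph{The weights.} If $Q\ge3$ and $2\le K\le J-2$, a generic law in the model has no $K$-class representation under any other scoring of the categories, apart from affine changes (Theorem \ref{thm:score}).
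\item \emph{Inference.} For finitely many response values and regular laws, we estimate the span efficiently, test the model, and estimate $K$ consistently as $N\to\infty$ (Theorem \ref{thm:stat}).
\end{itemize}

Several ingredients come from earlier work. Lemma \ref{lem:poly}, on products of linear forms, is known in algebraic combinatorics \cite{orlik,pss,wagner,berget}; we include a short proof. Using other items as instruments goes back at least to \cite{madansky}. Using products of items is standard for latent class models \cite{amr}, and choosing category scores from data is the subject of optimal scaling \cite{gifi}. Higher moments have been used in factor analysis when the errors are independent of the factors \cite{mooijaart,bonhomme,ardiyansyah}. That assumption fails for binary responses and is not part of WGoM. We therefore cannot use any moment formula in which an item is repeated.

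\subsection{Notation and organization}
We write $[J]=\{1,\dots,J\}$, and $\Delta$ for the probability simplex in $\R^K$. For a matrix $M$, $M'$ is the transpose and $M(S,:)$ consists of the rows in $S$. For a vector $r$, $r_S$ is the subvector indexed by $S$. The true number of classes satisfies $2\le K\le J$, and we put
\[
d=K-1,\qquad m=J-K+1 .
\]
A polynomial is \emph{multi-affine} if it has degree at most one in each variable. Dimension means dimension as a semialgebraic set.

A property holds for \emph{generic $\Theta$} if it holds outside the zero set of a nonzero polynomial. It holds for a \emph{generic distribution $G$} on $\Delta$ if it holds whenever
\[
q\Big(\int h_1\,dG,\dots,\int h_n\,dG\Big)\ne0,
\]
where the $h_i$ are continuous, $q$ is a polynomial, and the left side is nonzero for some $G$. Such distributions form a weakly open set. The set is dense in total variation, because a segment with one end in it leaves it at only finitely many points. Finitely many generic properties hold simultaneously for generic $G$.

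Section \ref{sec2} defines the model and gives its identities and dimension. Section \ref{sec3} presents an algorithm. Section \ref{sec4} contains the identification theorems and instances. Section \ref{sec5} treats testing and the choice of $K$, and Section \ref{sec6} concludes. The proofs are in the Appendix.

\section{The WGoM model with a fixed number of items}\label{sec2}
Let $\cA\subset\R$ be the set of possible responses. When it is finite, we write $\cA=\{a_1<\dots<a_Q\}$ with $Q\ge2$. Subjects are sampled independently, so the rows of the response matrix are independent copies of a vector $R=(R_1,\dots,R_J)'$ with law $P$.

\begin{defin}\label{def:model}
Let $\Theta$ be a $J\times K$ matrix with entries in the convex hull of $\cA$. The set $\cM(\Theta)$ consists of the laws on $\cA^J$, with integrable coordinates, that are mixtures of product laws $F_1\otimes\dots\otimes F_J$ whose mean vectors have the form $\Theta\pi$ with $\pi\in\Delta$. The $K$-class model $\cM_K$ is the union of the sets $\cM(\Theta)$ over all such $\Theta$, of any rank. The \emph{profile space} $\cL(\Theta)\subset\R^J$ is the affine span of the columns of $\Theta$.
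\end{defin}

The main examples come from a family $\cF=(F_\mu)$ indexed by its mean over an interval that contains the entries of $\Theta$. We assume that its first absolute moments are bounded on compact sets. Draw $\pi$ from a distribution $G$ on $\Delta$, and then draw the $R_j$ independently from $F_{\Theta(j,:)\pi}$. We denote the resulting law by $P(\Theta,G,\cF)$. When $Q=2$, all laws in $\cM(\Theta)$ have this form, and $\cM_K$ is the binary GoM model with a free membership distribution.

A \emph{relation} of $\cL=\cL(\Theta)$ is a vector $c\in\R^J$ such that $c'\mu$ equals a constant $c_0$ on $\cL$. Let $Z(c)=\{j:c_j=0\}$. Under each product law in Definition \ref{def:model}, $c'R-c_0$ has mean zero and is independent of $R_{Z(c)}$. Hence every law in $\cM(\Theta)$ satisfies
\begin{equation}\label{eq:id}
\E\big(c'R-c_0\mid R_{Z(c)}\big)=0\qquad\text{for every relation $c$ of $\cL$.}
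\end{equation}
For finite $\cA$, these are linear equations in the cell probabilities. Let $V(\cL)$ be the space of signed measures that solve them. The first theorem says that the model implies no other moment identity.

\begin{thm}\label{thm:id}
Suppose that the entries of $\Theta$ lie strictly between $\inf\cA$ and $\sup\cA$.
\begin{description}
\item[(1)] A function $\varphi:\cA^J\to\R$ has mean zero under every finitely supported law in $\cM(\Theta)$ if and only if it is a finite sum of functions $(c'r-c_0)\,\psi(r_{Z(c)})$, where each $c$ is a relation.
\item[(2)] If $\cA$ has $Q$ elements, then the linear span of $\cM(\Theta)$ is $V(\cL)$, and
\[
\dim V(\cL)=\sum_{I\text{ free}}(Q-1)^{J-|I|}.
\]
Here $I\subset[J]$ is called free if $\cL$ projects onto $\R^I$.
\end{description}
\end{thm}

The remaining results use the following condition and, where stated, the following assumption.

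\begin{con}\label{con:gp}
The entries of $\Theta$ lie strictly between $\inf\cA$ and $\sup\cA$. Any $K-1$ rows of $\Theta$, together with the row of ones, form a nonsingular matrix.
\end{con}

\begin{assum}\label{as:rich}
The set $\cA$ is finite, and $F_\mu$ gives positive probability to every point of $\cA$ when $a_1<\mu<a_Q$. A polynomial that vanishes $G$-almost everywhere vanishes on $\Delta$.
\end{assum}

Under Condition \ref{con:gp}, $\cL$ has dimension $d$, the free sets are the sets of size at most $d$, and every nonzero relation has at least $d+1$ nonzero entries. The requirement on $G$ holds if some positive fraction of the memberships has a density. Pure subjects are allowed but not required.

\begin{prop}\label{prop:local}
(Local sufficiency). Let $P=P(\Theta,G,\cF)$ satisfy Condition \ref{con:gp} and Assumption \ref{as:rich}. For all matrices $\tilde\Theta$ close enough to $\Theta$ and all laws $\tilde P$ close enough to $P$,
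\[
\tilde P\in\cM(\tilde\Theta)\iff\tilde P\in V(\cL(\tilde\Theta)).
\]
If the entries of $\Theta$ are distinct, each such $\tilde P\in\cM(\tilde\Theta)$ equals $P(\tilde\Theta,\tilde G,\tilde\cF)$ for a single family $\tilde\cF$ and a distribution $\tilde G$ with positive mass at every vertex of $\Delta$.
\end{prop}

\begin{rem}
Take $\tilde P=P$ and move the columns of $\Theta$ slightly within $\cL$. The law is unchanged. So with $J$ fixed, $\Theta$ itself is not identified under these assumptions, even if pure subjects are required. Locally, the profile space is all that can be learned about $\Theta$. It determines the loading matrix of the items up to an affine change of the latent coordinates, as in exploratory factor analysis.
\end{rem}

For finite $\cA$, let $\cE$ be the set of pairs $(\cL,P)$ in which $\cL$ is the profile space of a matrix satisfying Condition \ref{con:gp}, and $P\in V(\cL)$ has total mass one. By Theorem \ref{thm:id}, the spaces $V(\cL)$ have a common dimension and are locally spanned by smoothly varying product laws. Thus $\cE$ is a smooth semialgebraic manifold of dimension
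\[
D(J,K,Q)=K(J-K+1)-1+\sum_{k=0}^{K-1}\binom Jk(Q-1)^{J-k}.
\]
A parameter count of this kind can exceed the true dimension of a latent variable model, even when the model is not saturated. For WGoM this never happens.

\begin{thm}\label{thm:dim}
(Dimension). If $\cA$ has $Q\ge2$ elements and $2\le K\le J$, then
\[
\dim\cM_K=\min\{Q^J-1,\ D(J,K,Q)\}.
\]
In particular, $\cM_K$ contains an open set of laws if and only if $K=J$, or $Q=2$ and $K=J-1$.
\end{thm}

\begin{rem}
Theorem \ref{thm:dim} measures the generality of WGoM. The sum in $D(J,K,Q)$ is $Q^J$ times the probability that a $\mathrm{Binomial}(J,1/Q)$ variable is less than $K$. So if $Q$ is fixed and $K/J\to\kappa$, the model's share of the degrees of freedom of the table tends to $0$ for $\kappa<1/Q$ and to $1$ for $\kappa>1/Q$.

Full dimension does not mean that every law is covered. As in \cite{montufar}, take the uniform law on the points of $\{a_1,a_Q\}^J$ with an even number of entries $a_Q$. Every product law supported there is a point mass at a corner of the cube $[a_1,a_Q]^J$. Each such corner must be a column of $\Theta$, so this law needs $2^{J-1}$ classes.
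\end{rem}

\section{An algorithm for estimating the profile space}\label{sec3}
We first make the target precise.

\begin{defin}
The profile space is \emph{identified} at $P\in\cM(\Theta)$ if $\cL(\tilde\Theta)=\cL(\Theta)$ for every matrix $\tilde\Theta$ with at most $K$ columns such that $P\in\cM(\tilde\Theta)$. The law $P=P(\Theta,G,\cF)$ is \emph{regular} if Condition \ref{con:gp} and Assumption \ref{as:rich} hold, the profile space is identified, and the projection from $\cE$ to its second coordinate has injective differential at $(\cL(\Theta),P)$.
\end{defin}

The competing representations may use any response distributions and any membership distribution. Under Condition \ref{con:gp}, identification implies that $K$ is the smallest number of classes that represents $P$.

\subsection{The oracle case}
Suppose that $P$ is known. For $j=K,\dots,J$, let $S_j=\{1,\dots,K-1,j\}$. Choose a vector $\psi_j$ of functions of the responses outside $S_j$, such that the following matrix with $K+1$ rows is finite:
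\begin{equation}\label{eq:A}
A_j=\E\left[\begin{pmatrix}1\\R_{S_j}\end{pmatrix}\psi_j'\right]
=\begin{pmatrix}\mathbf 1'\\\Theta(S_j,:)\end{pmatrix}\E(\pi\psi_j').
\end{equation}
The factorization shows that $A_j$ has rank at most $K$.

\begin{lem}\label{lem:rank}
Let $P=P(\Theta,G,\cF)$ satisfy Condition \ref{con:gp}, and suppose that every $A_j$ has rank $K$. Then the profile space is identified, and Algorithm \ref{alg:ideal} returns it. If Assumption \ref{as:rich} also holds, then $P$ is regular.
\end{lem}

\begin{algorithm}[ht]
\caption{\textbf{Ideal relation recovery}}\label{alg:ideal}
\begin{algorithmic}[1]
\Require The law $P$, the number $K$, and the vectors $\psi_K,\dots,\psi_J$.
\Ensure The profile space $\cL$.
\State Compute $A_K,\dots,A_J$.
\State For each $j$, find a unit vector $v_j$ with $v_j'A_j=0$.
\State Return $\{\mu\in\R^J:(1,\mu_{S_j}')v_j=0\text{ for }j=K,\dots,J\}$.
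\end{algorithmic}
\end{algorithm}

If $J\ge2K-1$, let $\psi_j$ consist of $1$ and $K-1$ other responses. The rank condition then holds whenever $\E(\pi\pi')$ is nonsingular. This is the classical range of \cite{anderson}. Instance \ref{ex:dir} shows that products of responses extend the algorithm to $J\ge K+\log_2K$, for generic $\Theta$ and for Dirichlet or generic $G$.

\subsection{The real case}
Let $\cA$ be finite, and let $n_r$ be the number of subjects with response vector $r$. By Proposition \ref{prop:local}, near the truth the likelihood can be maximized without modeling $G$ or $\cF$. It is enough to impose the linear equations \eqref{eq:id}. This gives the empirical likelihood \cite{qin}
\[
\mathrm{el}(\cL)=\max\Big\{\sum_r n_r\log p(r):\ p\in V(\cL)\text{ is a probability law}\Big\}.
\]
Distances between profile spaces are measured in any fixed Riemannian metric on the manifold of affine $d$-spaces.

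\begin{algorithm}[ht]
\caption{\textbf{Relation recovery with likelihood refinement}}\label{alg:real}
\begin{algorithmic}[1]
\Require The response matrix, the number $K$, and the vectors $\psi_K,\dots,\psi_J$.
\Ensure An estimate $\hat\cL$.
\State Compute the sample versions $\hat A_K,\dots,\hat A_J$.
\State For each $j$, find a unit vector $\hat v_j$ minimizing $\|\hat A_j'v\|_2$.
\State Form $\hat\cL_0$ from the $\hat v_j$ as in Algorithm \ref{alg:ideal}.
\State Return a maximizer of $\mathrm{el}(\cL)$ within distance $N^{-1/4}$ of $\hat\cL_0$.
\end{algorithmic}
\end{algorithm}

If each $\psi_j$ consists of $O(K)$ responses or products of responses, steps 1--3 cost $O(NJK^2+JK^3)$ operations. Step 4 works with the full table and is suited to small $J$.

\section{Theoretical results}\label{sec4}
Algorithm \ref{alg:ideal} recovers one relation at a time. When $K$ is close to $J$, too few items may remain as instruments for any single relation. The relations can still be identified jointly, because they must fit together into one linear space. The threshold depends on the following distinction.

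Call $\cF$ \emph{linear} if, on an interval $[b,b']$ whose interior contains the entries of $\Theta$,
\[
F_\mu=\frac{b'-\mu}{b'-b}F_b+\frac{\mu-b}{b'-b}F_{b'} .
\]
Call $\cF$ \emph{curved} if, for some bounded measurable function $y$, the map $\mu\mapsto\int y\,dF_\mu$ is continuous and is affine on no interval.

\begin{thm}\label{thm:main}
(Main result). Let $P=P(\Theta,G,\cF)$, where $\Theta$ satisfies Condition \ref{con:gp}.
\begin{description}
\item[(1)] Suppose that $K\le J-2$, or that $K=J-1$ and $\cF$ is curved, or that $(J,K)=(3,2)$. Then, for generic $\Theta$, the profile space is identified for generic $G$. These laws are regular whenever they also satisfy Assumption \ref{as:rich}.
\item[(2)] Suppose that $K=J-1\ge3$, that $\cF$ is linear, and that $G$ satisfies the requirement in Assumption \ref{as:rich}. Then $P$ has $K$-class representations with a continuum of different profile spaces.
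\item[(3)] The conclusion of (2) also holds if $K=J$ and Assumption \ref{as:rich} holds.
\end{description}
\end{thm}

The identification statement in (1) allows any response set. For $K\le J-2$ it uses only the moments $\E R_j$, $\E R_jR_k$ and $\E R_jR_kR_l$ of distinct items. The idea is as follows. When $J=K+2$, the covariances leave at most $K-4$ dimensions of false solutions. We show that each false solution, however degenerate, imposes at least $K-3$ independent conditions on the third moments of $G$. So generic third moments exclude all of them.

\begin{Ex}
\texttt{Linear families.} Bernoulli and signed responses are linear. So are the distributions built in the proof of Theorem 1 of \cite{qing}, whatever the number of response values. For $J\ge4$, the generic threshold for all of them is exactly $K=J-2$. For $K\le J-2$, binary GoM has dimension $K(J-K+1)+\sum_{k=1}^{K-1}\binom Jk$. With $J=50$, the condition of \cite{anderson} allows $25$ classes, the Ledermann bound allows $41$, and the threshold is $48$.
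\end{Ex}

\begin{Ex}
\texttt{Curved families.} The Poisson family and the Binomial family with at least two trials are curved, with $y(r)=1\{r=0\}$. The Exponential and $\mathrm{Uniform}(0,2\mu)$ families are curved, with $y(r)=e^{-|r|}$. The Normal family with fixed variance is curved, with $y(r)=\cos r$. Generically, each of them identifies $J-1$ classes.
\end{Ex}

\begin{Ex}\label{ex:dir}
\texttt{Dirichlet memberships.} Let $G$ be any Dirichlet distribution, with parameters $\alpha_k>0$, and let $\cF$ be arbitrary. Suppose that $J-K\ge t:=\lceil\log_2K\rceil$. Choose a set $Z$ of $t$ items outside $S_j$, and let $\psi_j$ list the products $\prod_{l\in S}R_l$ for $S\subset Z$.

Write $\pi=\gamma/\sum_k\gamma_k$ with independent Gamma variables $\gamma_k$. For a polynomial $f$, $\E(\gamma_kf(\gamma))=\alpha_k\E f(\gamma+\xi e_k)$, where $\xi$ is an independent standard exponential variable and $e_k$ is a coordinate vector. Hence, up to a positive factor depending only on $|S|$,
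\[
\E\Big(\pi_k\prod_{l\in S}R_l\Big)\ \propto\
\alpha_k\sum_{A\subset S}|A|!\,\prod_{l\in A}\Theta(l,k)\ \E\prod_{l\in S\setminus A}\Theta(l,:)\gamma .
\]
This system is triangular. So $\E(\pi\psi_j')$ has the same rank as the matrix $(\prod_{l\in A}\Theta(l,k))_{k,A}$. If the $i$-th item of $Z$ has entries $z_k^{2^{i-1}}$ with distinct $z_k$, this is a Vandermonde matrix of rank $K$. Therefore Lemma \ref{lem:rank} applies for generic $\Theta$. The minors of $A_j$ are polynomials in the moments of $G$, so it then applies for generic $G$ as well.
\end{Ex}

\begin{Ex}
\texttt{Elliptical memberships.} Some restriction on $G$ is necessary beyond the Ledermann bound. Let $G$ be uniform on a $d$-dimensional ellipsoid in $\Delta$, let Assumption \ref{as:rich} hold, and let $J>m(m+1)/2$. For generic $\Theta$ satisfying Condition \ref{con:gp}, Lemma \ref{lem:cov} gives a continuum of nearby affine spaces through $\E R$ whose relations satisfy
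\[
\mathrm{Cov}(c'\Theta\pi,\Theta(j,:)\pi)=0\quad\text{for } j\in Z(c).
\]
If $c'\Theta\pi$ is not constant, an affine reflection of the ellipsoid reverses its centered value and fixes every $\Theta(j,:)\pi$ with $j\in Z(c)$. So \eqref{eq:id} holds for all these spaces. By Proposition \ref{prop:local}, the profile space is not identified.
\end{Ex}

We now turn to the weights themselves. In applications the numbers attached to categories are often conventional. Say that \emph{the weights are identified} at $P$ if the following holds: whenever $f_1,\dots,f_J:\cA\to\R$ are nonconstant and $(f_1(R_1),\dots,f_J(R_J))$ follows a WGoM model with at most $K$ classes, each $f_j$ is affine. The $f_j$ are not assumed to be monotone.

\begin{thm}\label{thm:score}
Let $\cA$ have $Q\ge3$ elements.
\begin{description}
\item[(1)] If $2\le K\le J-2$, the weights are identified at every law in $\cM_K$ outside a subset of smaller dimension.
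\item[(2)] Suppose that the $Q$ functions $\mu\mapsto F_\mu(\{a_q\})$ are continuous and linearly independent on every interval, as for the Binomial family. Let $K\ge3$ and $Q^{J-K}\ge K(Q-1)$, and let $\Theta$ satisfy Condition \ref{con:gp}. Then the weights are identified at $P(\Theta,G,\cF)$ for generic $G$.
\end{description}
\end{thm}

In these cases the choice of weights is a refutable part of the model. The proof of (2) recovers them from the null vector of an observable matrix. The restriction $K\ge3$ is needed there. With $K=2$ and Binomial responses, every item can be rescored to have conditional mean $\pi_1^2$, which gives another two-class model.

\section{Estimating the number of latent classes}\label{sec5}
Let $\cA$ be finite. Each set $\cM_k$ is compact. Let $\hat P_k$ maximize the likelihood over it, and define
\[
T_k=2\sum_r n_r\log\frac{n_r}{N\hat P_k(r)},\qquad
\hat K=\min\{k\ge1:T_k\le\log N\}.
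\]

\begin{thm}\label{thm:stat}
Let $P$ be regular, let $J$ be fixed, and let $N\to\infty$.
\begin{description}
\item[(1)] $\mathbb P(\hat K=K)\to1$.
\item[(2)] $T_K$ converges in distribution to a chi-square variable whose number of degrees of freedom is
\[
\sum_{k=K}^{J}\binom Jk(Q-1)^{J-k}-K(J-K+1).
\]
\item[(3)] With probability tending to one, $\hat P_K$ has a unique profile space. This estimator is $\sqrt N$-consistent, asymptotically normal, and asymptotically efficient in the model $\cM_K$.
\item[(4)] Under the rank condition of Lemma \ref{lem:rank}, $\hat\cL_0$ is $\sqrt N$-consistent. With probability tending to one, Algorithm \ref{alg:real} returns the profile space of a maximum likelihood estimate.
\end{description}
\end{thm}

Theorem \ref{thm:main} gives regularity for generic parameters up to the identification threshold. When $J\ge2K-1$, Lemma \ref{lem:rank} gives it under Condition \ref{con:gp} and Assumption \ref{as:rich} alone.

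\section{Conclusion}\label{sec6}
With a fixed number of items, the moment identities of WGoM are the conditional mean restrictions \eqref{eq:id} and their consequences. For finitely many response values they determine the dimension of the model. For generic parameters they identify the profile space up to $J-2$ classes, or $J-1$ classes for curved families. At regular laws they lead to efficient estimation and a consistent choice of $K$ without a model for the responses or the memberships.

Three limitations remain. First, the polynomial-time steps of our algorithm are guaranteed only for $J\ge K+\log_2K$. This is also the range in which we prove identification for every Dirichlet distribution. Second, the chi-square limit is for fixed $J$. We have not studied its finite-sample accuracy, and for large tables one should use a subset of the identities. Third, except when $Q=2$, we do not determine the dimension of the smaller polytomous GoM model in which every category probability is linear in $\pi$.

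\appendix
\section{Proofs under WGoM}
We use the following facts about semialgebraic sets \cite{bcr}. Projections and closures are semialgebraic and do not increase dimension. For a nonempty set $X$, $\overline X\setminus X$ has smaller dimension than $X$. If all fibers of a semialgebraic map have dimension at most (at least) $e$, then the dimension of the domain is at most (at least) $e$ plus that of the image. A semialgebraic subset of $\R^n$ with empty interior lies in the zero set of a nonzero polynomial.

For finite $\cA$, Carath\'eodory's theorem writes each law in $\cM(\Theta)$ as a mixture of at most $Q^J$ product laws. So $\cM(\Theta)$ and $\cM_K$ are compact and semialgebraic.

\subsection{Proof of Theorem \ref{thm:id}}
\begin{lem}\label{lem:poly}
Let $\cL\subset\R^J$ be a nonempty affine space, and let $\mathcal I(\cL)$ be the space of multi-affine polynomials that vanish on it. Then $\mathcal I(\cL)$ is spanned by the polynomials $(c'\mu-c_0)\prod_{j\in S}\mu_j$, where $c$ is a relation and $S\subset Z(c)$. Its codimension is the number of free sets.
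\end{lem}
\begin{proof}
Both statements are invariant under translation, so assume $0\in\cL$. We use induction on $J$, the case $J=0$ being trivial. Let $\cL_1$ be the projection of $\cL$ onto the first $J-1$ coordinates, and let $\cL_2=\{\mu:(\mu,0)\in\cL\}$.

If $\mu_J$ vanishes on $\cL$, then $p_0+\mu_Jp_1$ lies in $\mathcal I(\cL)$ exactly when $p_0\in\mathcal I(\cL_1)$. The term $\mu_Jp_1$ is a combination of the stated generators, and $\cL$ and $\cL_1$ have the same free sets. So both claims follow.

Otherwise, setting $\mu_J=0$ maps $\mathcal I(\cL)$ to $\mathcal I(\cL_2)$, with kernel $\mu_J\mathcal I(\cL_1)$. A relation of $\cL_2$, viewed as a linear form on $\cL$, vanishes where $\mu_J=0$ and so is a multiple of $\mu_J$. It therefore extends to a relation of $\cL$. Thus every generator for $\cL_2$ is the image of a generator for $\cL$. Also, $\mu_J$ times a generator for $\cL_1$ is a generator for $\cL$. This proves the spanning claim and shows that the codimensions for $\cL_1$ and $\cL_2$ add up to that for $\cL$. Finally, the free sets of $\cL$ are those of $\cL_1$ together with the sets $I\cup\{J\}$ with $I$ free for $\cL_2$.
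\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Functions of the stated form have mean zero by \eqref{eq:id}. For the converse, choose $b<b'$ in $\cA$ with all entries of $\Theta$ in $(b,b')$. For real $\mu$, let $B_\mu$ be the signed measure on $\{b,b'\}$ with mass one and mean $\mu$. Let $E_j$ be the operator that integrates the $j$-th argument of a function against $B_{r_j}$. That is, $E_j$ interpolates linearly between $r_j=b$ and $r_j=b'$. Then
\[
\varphi=\sum_{T\subset[J]}\varphi_T,\qquad
\varphi_T=\prod_{j\in T}(\mathrm{Id}-E_j)\prod_{j\notin T}E_j\,\varphi ,
\]
and $\varphi_T(r_T,\cdot)$ is a multi-affine polynomial in the variables outside $T$.

Fix $T$, $r_T\in\cA^T$ and $\mu=\Theta\pi$. Consider the product measure with factors $B_{\mu_j}+t_j(\delta_{r_j}-B_{r_j})$ for $j\in T$, and $B_{\mu_j}$ for $j\notin T$. For small $t_j\ge0$, this is a finitely supported probability law with mean $\mu$. The mean of $\varphi$ under it is a polynomial in the $t_j$, and the coefficient of $\prod_{j\in T}t_j$ is $\varphi_T(r_T,\mu_{T^c})$. So if $\varphi$ has mean zero under all finitely supported product laws with mean $\mu$, then
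\begin{equation}\label{eq:coef}
\varphi_T(r_T,\mu_{T^c})=0\quad\text{for all }T\text{ and }r_T .
\end{equation}
If this holds for every $\pi\in\Delta$, then $\varphi_T(r_T,\cdot)$ vanishes on the projection of $\cL$ to $\R^{T^c}$. Expand it in a fixed basis of generators from Lemma \ref{lem:poly}, with coefficients depending on $r_T$. The relations of the projection are the relations of $\cL$ that vanish on $T$. This proves (1).

For (2), part (1) shows that $\cM(\Theta)$ and $V(\cL)$ have the same annihilator. The map sending $\varphi$ to the polynomials $\varphi_T(r_T,\cdot)$, with $r_T\in(\cA\setminus\{b,b'\})^T$, is injective, since $\varphi_T$ vanishes for other $r_T$. It is bijective because $\sum_T(Q-2)^{|T|}2^{J-|T|}=Q^J$. By Lemma \ref{lem:poly}, the annihilator has codimension
\[
\sum_T(Q-2)^{|T|}\,\#\{I\subset T^c:I\text{ free}\}=\sum_{I\text{ free}}(Q-1)^{J-|I|}. \qedhere
\]
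\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}
\begin{proof}
We first show that $P$ is in the relative interior of the convex set $\cM(\Theta)$. Otherwise some $\varphi$ has mean zero under $P$, nonnegative mean throughout $\cM(\Theta)$, and positive mean somewhere in it. For $G$-almost every $\pi$, with $\mu=\Theta\pi$, the mean of $\varphi$ under $\bigotimes_jF_{\mu_j}$ is then zero.

Each $F_{\mu_j}$ has full support, so it is in the relative interior of the polytope of laws with mean $\mu_j$. A nonnegative affine function that vanishes at a relative interior point vanishes everywhere. Changing one factor at a time, we find that $\varphi$ has mean zero under every product law with mean $\mu$. So \eqref{eq:coef} holds for $G$-almost every $\pi$. By Assumption \ref{as:rich}, it holds for all $\pi$. Then $\varphi$ has mean zero throughout $\cM(\Theta)$, a contradiction.

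It follows that $P=\sum_{i=1}^nw_iP_i$ with all $w_i>0$, where the $P_i$ are product laws with means $\Theta\pi_i$ and span $V(\cL)$. To see this, subtract from $P$ small multiples of a spanning set and decompose the remainder.

For $\tilde\Theta$ near $\Theta$, choose product laws $\tilde P_i$ near $P_i$ with means $\tilde\Theta\pi_i$. This is done by mixing each factor with a small point mass at $a_1$ or $a_Q$. Condition \ref{con:gp} is open, so $V(\cL(\tilde\Theta))$ has the same dimension as $V(\cL)$. Hence a basis among the $P_i$ is moved to a basis of $V(\cL(\tilde\Theta))$ with bounded condition number.

If $\tilde P\in V(\cL(\tilde\Theta))$ is near $P$, then $\tilde P-\sum_iw_i\tilde P_i$ has small coefficients in this basis. So $\tilde P$ is a combination of the $\tilde P_i$ with positive weights, which must sum to one. It therefore lies in the relative interior of $\cM(\tilde\Theta)$. The reverse implication is \eqref{eq:id}.

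For the last claim, the functions $\pi\mapsto\tilde\Theta(j,:)\pi$ are distinct and nonconstant. Start with one product law for each vertex of $\Delta$. Extend this list to a dense sequence of product laws in $\cM(\tilde\Theta)$ in which all item means, across all items and all laws, are distinct. Each step has to avoid only finitely many hyperplanes. The convex hull of the sequence contains the relative interior of $\cM(\tilde\Theta)$. After subtracting small multiples of the vertex laws, we therefore obtain $\tilde P$ as a finite mixture that charges every vertex. Since no mean occurs twice, the factors in this mixture can be included in one family indexed by the mean.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rank}}
\begin{proof}
By Condition \ref{con:gp}, $\cL$ has exactly one nonzero relation supported on $S_j$, up to scale. These $m$ relations cut out $\cL$. By \eqref{eq:id}, the vector $(-c_0,c_{S_j}')$ spans the left null space of $A_j$. So the algorithm returns $\cL$.

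Let $\tilde\cL$ be the profile space of any representation with at most $K$ classes. It has a nonzero relation supported on $S_j$, which lies in the same null space. Hence $\tilde\cL\subset\cL$. If $\dim\tilde\cL<d$, there would be two independent such relations, which is impossible. So $\tilde\cL=\cL$.

Now take a smooth curve $(\cL_t,P_t)$ in $\cE$ through $(\cL,P)$ with $\dot P_0=0$. Let $v_{j,t}$ be the unit vector describing the relation on $S_j$. Differentiating $v_{j,t}'A_{j,t}=0$ gives $\dot v_{j,0}'A_j=0$. Since $\dot v_{j,0}$ is orthogonal to $v_{j,0}$, it vanishes. Hence $\cL_t$ has zero derivative.
\end{proof}

\subsection{Basic properties of the covariances}
The next lemma is the classical Ledermann count \cite{shapiro,dss}. Let $\cC\subset\R^J$ have dimension $m$, with a $J\times m$ basis matrix $C$. Call $\cC$ \emph{spread} if the matrices $C(j,:)'C(j,:)$, $j\in[J]$, span the symmetric $m\times m$ matrices.

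If $J\ge m(m+1)/2$, the relation space of a generic $\Theta$ is spread. Indeed, symmetric matrices of rank one span all symmetric matrices, and a basis of relations is a rational function of $\Theta$. If $m=2$ and $J\ge3$, Condition \ref{con:gp} is enough, because any two rows of $C$ are then independent.

\begin{lem}\label{lem:cov}
Let $e=J-m(m+1)/2\ge0$, and let $\mathrm{off}(\Sigma)\in\R^{J(J-1)/2}$ list the off-diagonal entries of a symmetric matrix $\Sigma$.
\begin{description}
\item[(1)] On the manifold of positive semidefinite matrices of rank $d$, the map $\mathrm{off}$ is a submersion at every $\Sigma$ whose kernel is spread. Its fibers near $\Sigma$ have dimension $e$. If no coordinate vanishes identically on $\ker\Sigma$, distinct nearby matrices in one fiber have distinct kernels.
\item[(2)] For $s$ outside the zero set of a nonzero polynomial, the set of $m$-dimensional spaces annihilated by some symmetric $\tilde\Sigma$ with $\mathrm{off}(\tilde\Sigma)=s$ has dimension at most $e$.
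\end{description}
\end{lem}
\begin{proof}
The manifold in (1) has dimension $md+d(d+1)/2=\binom J2+e$. Its normal space at $\Sigma$ consists of the matrices $CAC'$ with $A$ symmetric, where $C$ is a basis matrix of $\ker\Sigma$. The map is a submersion if no nonzero normal matrix has zero diagonal, which is the spread condition. Two matrices in one fiber differ by a diagonal matrix. If they have the same kernel, this diagonal matrix annihilates it and so is zero.

For (2), the pairs $(\tilde\cC,\tilde\Sigma)$ with $\dim\tilde\cC=m$ and $\tilde\Sigma\tilde\cC=0$ form a semialgebraic set, again of dimension $\binom J2+e$. So the values $s$ whose fibers have dimension greater than $e$ form a semialgebraic set with empty interior.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}[Proof of part (1)]
We first treat the critical cases $m=3$ and $m=2$. Let $\cC$ be the space of relations of $\cL$. Let $\cW$ be the $d$-dimensional space of affine functions on $\Delta$ with mean zero under $G$, and put
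\[
\ell_j(\pi)=\Theta(j,:)(\pi-\E\pi)\in\cW .
\]
Any $d$ of the $\ell_j$ form a basis of $\cW$, and $\cC=\{c:\sum_jc_j\ell_j=0\}$. When $\cF$ is curved, put $y_j(\pi)=\int y\,dF_{\Theta(j,:)\pi}$.

We treat competing solutions and infinitesimal deformations together. A \emph{candidate} is an $m$-dimensional space $\tilde\cC\subset\R^J$ with a nonzero linear map $u:\tilde\cC\to\cW$, of one of two types:
\begin{itemize}
\item[(i)] $\tilde\cC\ne\cC$ and $u(c)=\sum_jc_j\ell_j$;
\item[(ii)] $\tilde\cC=\cC$ and $u$ is any nonzero linear map.
\end{itemize}
Consider the following equations for $c\in\tilde\cC$:
\begin{align}
\E\big(u(c)\,\ell_j\big)&=0&&\text{whenever }c_j=0,\label{eq:r1}\\
\E\big(u(c)\,\ell_j\ell_k\big)&=0&&\text{whenever }j\ne k\text{ and }c_j=c_k=0,\label{eq:r2}\\
\E\big(u(c)\,y_j\big)&=0&&\text{whenever }c_j=0.\label{eq:r3}
\end{align}
We show that, generically, no candidate satisfies \eqref{eq:r1} and \eqref{eq:r2} when $m=3$, and none satisfies \eqref{eq:r1} and \eqref{eq:r3} when $m=2$. We may assume that $(v,w)\mapsto\E(vw)$ is nondegenerate on $\cW$, since this is generic.

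\emph{Step 1: \eqref{eq:r1} forces $u$ to be injective.}
Suppose that $u(c^0)=0$ with $c^0\ne0$. For either type, $c^0\in\cC$, so it has at least $d+1$ nonzero entries. For any $c\in\tilde\cC$ and any $j$ with $c^0_j\ne0$, apply \eqref{eq:r1} to $c-(c_j/c_j^0)c^0$. This gives $\E(u(c)\ell_j)=0$. These $\ell_j$ span $\cW$, so $u(c)=0$ for all $c$, a contradiction.

In particular, no candidate satisfies \eqref{eq:r1} if $d<m$. This covers $(J,K)=(3,2)$. In Steps 2--4 we may assume $d\ge m$, so that $J\ge2m\ge m(m+1)/2$.

\emph{Step 2: the candidates satisfying \eqref{eq:r1} form a set of dimension at most $e=J-m(m+1)/2$.}
Equation \eqref{eq:r1} says that there are numbers $\lambda_j$ with
\begin{equation}\label{eq:lam}
\E\big(u(c)\ell_j\big)=\lambda_jc_j\quad\text{for all }c\in\tilde\cC\text{ and }j\in[J].
\end{equation}
Let $\Sigma=\Theta\,\mathrm{Cov}(\pi)\,\Theta'$. For type (i), \eqref{eq:lam} says that $\Sigma-\mathrm{diag}(\lambda)$ annihilates $\tilde\cC$. Every positive semidefinite matrix of rank $d$ has the form $\Theta\,\mathrm{Cov}(\pi)\,\Theta'$ for some real $\Theta$. So by Lemma \ref{lem:cov}(1), the polynomial map $(\Theta,\mathrm{Cov}(\pi))\mapsto\mathrm{off}(\Sigma)$ has an image with nonempty interior. Composing it with the polynomial in Lemma \ref{lem:cov}(2) gives a nonzero polynomial $q_0(\Theta,\mathrm{Cov}(\pi))$. The bound holds when $q_0\ne0$. For generic $\Theta$, $q_0(\Theta,\cdot)$ is not identically zero and $\cC$ is spread. Fix such a $\Theta$.

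For type (ii), $\lambda$ determines $u$ by nondegeneracy. Multiply \eqref{eq:lam} by $\bar c_j$, for $\bar c\in\cC$, and sum over $j$. This gives $\sum_j\lambda_jc_j\bar c_j=0$ for all $c,\bar c\in\cC$. Since $\cC$ is spread, these are $m(m+1)/2$ independent linear conditions on $\lambda$. The bound follows.

Thus $e=d-3$ when $m=3$, and $e=d-1$ when $m=2$.

\emph{Step 3: each such candidate gives $e+1$ further independent conditions.}
We exhibit $e+1$ of the functions in \eqref{eq:r2} or \eqref{eq:r3} that are linearly independent modulo polynomials of degree at most two.

Let $m=3$. Choose a two-dimensional space $\cC_1\subset\{c\in\tilde\cC:c_1=0\}$. By Step 1, $W=u(\cC_1)$ has dimension two. For each $k\ge2$, choose a nonzero $c^k\in\cC_1$ with $c^k_k=0$, and put $u_k=u(c^k)\in W\setminus\{0\}$. Since $\ell_2,\dots,\ell_J$ span $\cW$, there is a set $B\subset\{2,\dots,J\}$ of size $d-2$ such that the $\ell_k$, $k\in B$, extend a basis of $W$ to a basis of $\cW$.

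Use this basis as coordinates. The derivative of $\sum_{k\in B}t_ku_k\ell_k$ with respect to $\ell_k$ is $t_ku_k$, so the quadratic forms $u_k\ell_k$ are independent. Hence the $d-2$ cubic forms $u_k\ell_1\ell_k$, $k\in B$, are independent modulo lower degrees. All of them occur in \eqref{eq:r2}.

Let $m=2$. Use the coordinates $x_j=\ell_j$, $j\le d$, so that $y_j$ is a function of $x_j$ alone. For $j\le d$, choose a nonzero $c^j\in\tilde\cC$ with $c^j_j=0$. Then $u_j=u(c^j)$ is a nonzero linear form in $x$. Suppose that $\sum_{j\le d}t_ju_jy_j$ is a polynomial of degree at most two, and that $t_j\ne0$.

We differentiate in the sense of distributions on the interior of $\Delta$. The operator $\partial_j^2$ kills every term except the $j$-th, so $\partial_j^2(u_jy_j)$ is constant. Applying $\partial_k$ with $k\ne j$ gives $(\partial_ku_j)\,y_j''=0$. Since $y_j$ is not affine, $u_j$ is a multiple of $x_j$. Then $x_jy_j(x_j)$ is a polynomial of degree at most two on the range of $x_j$. This range contains $0$, where the polynomial vanishes. So $y_j$ is affine, a contradiction. Thus the $d$ functions $u_jy_j$ are independent as required.

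\emph{Step 4: counting dimensions.}
Let $\cH$ be the finite-dimensional space of continuous functions on $\Delta$ spanned by the polynomials of degree at most three and, if $m=2$, the products of the $y_j$ with affine functions. Equations \eqref{eq:r1}--\eqref{eq:r3} involve $G$ only through the functional $\Lambda=\E(\cdot)$ on $\cH$. Steps 1--3 apply to any functional with $\Lambda(1)=1$ whose mean lies in $\Delta$ and whose covariance is nondegenerate with $q_0\ne0$.

Fix such values of $\Lambda$ on the polynomials of degree at most two. The extensions to $\cH$ form an affine space, of dimension $n$, say. By Step 3, each candidate satisfying \eqref{eq:r1} satisfies the remaining equations only on a set of extensions of dimension at most $n-e-1$. By Step 2, the union of these sets has dimension at most $n-1$.

The set of all functionals that admit a candidate is semialgebraic. We have shown that, within the region just described, it has empty interior. So that part of it lies in the zero set of a nonzero polynomial. Point evaluations span the dual of $\cH$, so the functionals of probability distributions have nonempty interior in $\{\Lambda(1)=1\}$. Hence no candidate satisfies the equations for generic $G$.

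\emph{Step 5: identification and regularity in the critical cases.}
Let $\tilde\cL$ be the profile space of a representation of $P$ with at most $K$ classes. Its relation space has dimension at least $m$. Let $\tilde\cC$ be any $m$-dimensional subspace of it. Multiply \eqref{eq:id} for $\tilde\cL$ by a centered response, a product of two centered responses, or $y(R_j)$, with indices in $Z(c)$. Evaluate the expectations using the true representation. This gives \eqref{eq:r1}--\eqref{eq:r3} with $u(c)=\sum_jc_j\ell_j$. There is no candidate of type (i), so $\tilde\cC=\cC$. Hence the relation space of $\tilde\cL$ is $\cC$. Both profile spaces contain $\E R$, so they coincide.

Now let $\cA$ be finite, and let $(\cL_t,P_t)$ be a smooth curve in $\cE$ through $(\cL,P)$ with $\dot P_0=0$. For $c\in\cC$, choose a smooth curve $c(t)$ of relations of $\cL_t$ with $c(0)=c$, and put $u(c)=\sum_j\dot c_j(0)\ell_j$. This is the derivative of the relation space, viewed as a linear map from $\cC$ to $\R^J/\cC\cong\cW$.

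If $c$ vanishes on a set of at most $m-1$ coordinates, Condition \ref{con:gp} allows us to choose $c(t)$ vanishing there too. Differentiating the identities then gives \eqref{eq:r1}, together with \eqref{eq:r2} or \eqref{eq:r3} as appropriate. There is no candidate of type (ii), so $u=0$. The point $\E_{P_t}R\in\cL_t$ also has zero derivative. So $\cL_t$ has zero derivative, and the differential is injective.

\emph{Step 6: the case $m>3$.}
Apply the case $m=3$ to the marginal law of every set of $d+3$ items. Generically it applies to all of them at once. So a competing space $\tilde\cL$ has the same projection as $\cL$ on each such set. In particular, $\dim\tilde\cL=d$. The relations supported on these sets span $\cC$, so $\tilde\cL=\cL$. In the same way, if $\dot P_0=0$ then every projection of $\cL_t$ has zero derivative, and hence so does $\cL_t$.
\end{proof}

\begin{proof}[Proof of parts (2) and (3)]
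For (2), a linear family is obtained by drawing a response in $\{b,b'\}$ with mean $\mu$, and then drawing from $F_b$ or $F_{b'}$ accordingly. The second step preserves conditional independence and conditional means. So it suffices to treat two-valued responses, for which Assumption \ref{as:rich} holds.

Here $m=2$, so near $\cL$ every nonzero relation has at most one zero entry. Functions of a two-valued response are affine. Therefore \eqref{eq:id} holds for a nearby space $\tilde\cL$ as soon as
\begin{equation}\label{eq:bin}
\E R\in\tilde\cL,\qquad \mathrm{Cov}(c'R,R_j)=0\ \text{ for all relations $c$ of $\tilde\cL$ with }c_j=0 .
\end{equation}
The matrix $\Sigma=\Theta\,\mathrm{Cov}(\pi)\,\Theta'$ has rank $d$, has a spread kernel, and agrees with $\mathrm{Cov}(R)$ off the diagonal. Lemma \ref{lem:cov}(1) gives a family of nearby matrices $\tilde\Sigma$ of rank $d$ with the same off-diagonal entries and distinct kernels. Its dimension is $J-3\ge1$. Each space $\tilde\cL=\E R+\mathrm{range}(\tilde\Sigma)$ satisfies \eqref{eq:bin}. It is the profile space of a matrix near $\Theta$, obtained by projecting the columns of $\Theta$ onto it. Proposition \ref{prop:local} gives the required representations.

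For (3), $\cL$ is a hyperplane whose normal vector has no zero entry. For nearby hyperplanes, \eqref{eq:id} only requires that they contain $\E R$. Proposition \ref{prop:local} applies to all of these.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}
\begin{proof}
In any finite mixture representing a law in $\cM_K$, we can perturb $\Theta$ to satisfy Condition \ref{con:gp} and perturb the product laws to match. So $\cM_K$ lies in the closure of the projection of $\cE$. This gives $\dim\cM_K\le\min\{Q^J-1,D(J,K,Q)\}$.

For the lower bound, let $\cF$ be the family of exponential tilts of the uniform law on $\cA$. It has full support. If $Q\ge3$, it is curved: the probability of $a_2$ is a positive analytic function of $\mu$ that tends to zero at both ends of $(a_1,a_Q)$.

Suppose that $m\ge3$, or that $m=2$ and $Q\ge3$. A generic $G$ can be chosen with an absolutely continuous part, so Theorem \ref{thm:main}(1) gives a regular law $P$. By Proposition \ref{prop:local}, a neighborhood of $(\cL,P)$ in $\cE$ projects into $\cM_K$. The projection is an immersion there, so $\dim\cM_K\ge D(J,K,Q)$.

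In the remaining cases, take any $P$ satisfying Condition \ref{con:gp} and Assumption \ref{as:rich}. If $m=1$, every law near $P$ satisfies \eqref{eq:id} for the translate of $\cL$ through its mean. If $m=2$ and $Q=2$, the submersion in Lemma \ref{lem:cov}(1) shows that every law near $P$ satisfies \eqref{eq:bin} for some space near $\cL$. In both cases Proposition \ref{prop:local} shows that $\cM_K$ contains a neighborhood of $P$. This proves the formula.

It remains to check that no other case has full dimension. If $m=2$ and $Q\ge3$, then $Q^J-1-D=1+J(Q-1)-2(J-1)>0$. If $m=3$, then
\[
Q^J-1-D\ge1+J+\binom J2-3(J-2)=\frac{J^2-5J+14}{2}>0 .
\]
If $m>3$, then $\cM_K\subset\cM_{J-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:score}}
\begin{proof}[Proof of part (1)]
Fix $\cL$ as in the definition of $\cE$. Call $P\in V(\cL)$ of mass one \emph{exceptional} if there are nonconstant scores $f_j$, not all affine, for which $(f_j(R_j))_j$ satisfies the identities \eqref{eq:id} of some affine space of dimension at most $d$, with conditioning on the original responses $R_{Z(c)}$.

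We first explain why this conditioning may be assumed. If the $f_j$ are injective, it is the same as conditioning on the scores. If they are not, the rescored model gives only the identities conditional on the scores. We therefore call $P$ exceptional in that case too, with conditioning on the scores, and carry out the count for all scorings at once. For a scoring $f$, let $q_j\in\{2,\dots,Q\}$ be the number of values of $f_j$. There are finitely many patterns of ties, so we fix one.

The exceptional set is semialgebraic. It suffices to show that it has empty interior for each $\cL$. Indeed, the exceptional pairs then form a subset of $\cE$ of smaller dimension, and the laws of $\cM_K$ outside the projection of $\cE$ also form a set of smaller dimension. Marginalization maps $V(\cL)$ onto the corresponding space for any subset of items. So we may assume $J=d+3$.

Parametrize product laws by their mean $\mu\in\cL$ and by $Q-2$ further moments for each item. The measures $P$ in question are the images, under an onto affine map, of the functionals $\Lambda$ with $\Lambda(1)=1$ on polynomials of degree at most $J$ in these parameters. Fix $\Lambda$ on affine functions. The affine functions that it annihilates form the space
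\[
\cW^+=\cW\oplus Y_1\oplus\dots\oplus Y_J,\qquad\dim Y_j=Q-2 .
\]
The centered conditional means of the functions of $R_j$ form the space $\langle\ell_j\rangle\oplus Y_j$. Let $H_j$ be the subspace, of dimension $q_j-1$, that comes from functions of $f_j(R_j)$. Let $\bar f_j\in H_j$ come from $f_j$ itself. Call item $j$ \emph{tied} if $q_j<Q$. For a tied item, $\ell_j\notin H_j$, so $H_j$ projects injectively to $Y_j$.

Take a three-dimensional space $\tilde\cC$ of relations of the rescored model, and put $u(c)=\sum_jc_j\bar f_j$. Then
\begin{equation}\label{eq:s}
\Lambda\big(u(c)h\big)=0\ \text{ if }c_j=0,\ h\in H_j;\qquad
\Lambda\big(u(c)hh'\big)=0\ \text{ if }c_j=c_k=0,\ j\ne k,\ h\in H_j,\ h'\in H_k .
\end{equation}
Suppose that $u(c^0)=0$ with $c^0\ne0$. The $Y_j$ are independent, so $f_j$ is affine for every $j$ in the support $T$ of $c^0$. Normalize each affine score to be the identity. Then $c^0$ is a relation of $\cL$, so $|T|\ge d+1$ and $|T^c|\le2\le|T|$.

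As in Step 1 above, every $u(c)$ is $\Lambda$-orthogonal to $\cW\oplus\bigoplus_{j\in T}Y_j$. But $u(c)$ lies in $\cW\oplus\bigoplus_{j\notin T}Y_j$, whose dimension is no larger. For generic second moments, the pairing between these two spaces has full rank. Hence $u=0$. Then $\tilde\cC$ is the relation space of $\cL$, and its supports cover all items. So every $f_j$ is affine.

We may therefore assume that $u$ is injective. Put $s=\sum_j(q_j-2)$. Modulo affine changes of the scores, the pairs $(f,\tilde\cC)$ with the given ties form a set of dimension $s+3d$. We show that \eqref{eq:s} imposes more conditions than this.

Suppose first that $s\ge J$. Let $\tau$ be the number of tied items. The sum $H=\sum_jH_j$ has dimension
\[
n=s+\tau+\min\{d,J-\tau\}\ge s+d .
\]
Choose a basis of $H$ from $\bigcup_jH_j$, and put $U=u(\tilde\cC)\subset H$. For each basis element $h\in H_j$, \eqref{eq:s} involves a space of tensors $u(c)\otimes h$ of dimension at least two. Multiplication from $U\otimes H$ to quadratic forms has kernel $\bigwedge^2U$, of dimension three. So there are at least $2n-3$ independent quadratic conditions. There is also at least one nonzero cubic condition. The total is at least $2s+2d-2\ge s+3d+1$, as required.

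Now suppose that $s<J$. Each untied item contributes at least one to $s$, so $\tau\ge J-s\ge1$. Also $n=s+d+\min\{\tau,3\}$. The cubic conditions can be counted as in Step 3 above. Choose a tied item, say item $1$, and a nonzero $h_1\in H_1$. Choose a two-dimensional space $\cC_1\subset\{c\in\tilde\cC:c_1=0\}$, and put $W=u(\cC_1)$.

Since $s<J$, we can choose item $1$ with $q_1=2$. Then $\sum_{k\ge2}H_k$ has dimension $n-1$. For each element $h\in H_k$ of a basis of this sum, choose a nonzero $c\in\cC_1$ with $c_k=0$. The resulting tensors $u(c)\otimes h$ are independent. Multiplication on $W\otimes H$ has a one-dimensional kernel. After multiplying by $h_1$, we get at least $n-2$ independent cubic conditions. Together with the quadratic ones, the total is at least
\[
3n-5=s+3d+\big(2s+3\min\{\tau,3\}-5\big).
\]
The bracket is positive if $\tau\ge2$. If $\tau=1$, then $s=J-1\ge3$, and it is positive again.

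In both cases the union of the solution sets of \eqref{eq:s}, over all pairs $(f,\tilde\cC)$, has positive codimension in the space of functionals $\Lambda$. This proves the claim.
\end{proof}

\begin{proof}[Proof of part (2)]
We begin with the null vector. Let $t$ be the smallest integer with $Q^t\ge n:=K(Q-1)$. Then $t\le J-K$ by assumption, and $t\le K-1$ because $K\ge3$. Fix a set $S$ of $K$ items and a disjoint set $Z$ of $t$ items.

The additive functions $\varphi=\sum_{j\in S}\varphi_j(r_j)$ form a space of dimension $n+1$. Their conditional means have the form $\sum_{j\in S}h_j(\mu_j)$, where $\mu=\Theta\pi$. Suppose that such a sum vanishes on $\Delta$, and fix $j\in S$. Split the other $d\ge2$ items of $S$ into two nonempty groups. By Condition \ref{con:gp}, for each group there is a direction in $\Delta$ along which its means are constant and $\mu_j$ is not. Differentiating in these two directions gives $h_j''=0$ in the sense of distributions. By the independence assumption on $\cF$, $\varphi_j$ is affine. Thus only the multiples of the true relation on $S$ have zero conditional mean.

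So the conditional means of the additive functions span a space of dimension $n$. Those of the functions of $R_Z$ span a space of dimension $Q^t\ge n$, and they remain independent on every open subset of $\Delta$. Choose $n$ points at which evaluation of the first space is nonsingular. After a small perturbation, evaluation of the second space also has rank $n$. If $G$ is uniform on these points, the matrix of the expectations $\E(\varphi(R_S)\psi(R_Z))$ has rank $n$. So it has rank $n$ for generic $G$, and its left null space is spanned by the true relation.

Suppose now that injective scores $f_j$ give a model with at most $K$ classes. That model has a nonzero relation supported on $S$. By \eqref{eq:id}, the nonzero function $\sum_{j\in S}c_jf_j(r_j)-c_0$ lies in this null space. The true relation involves every item of $S$, so each $f_j$, $j\in S$, is affine. Since $S$ is arbitrary, all the scores are affine.

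It remains to exclude scores with ties. Note that $Q^{J-K}\ge K(Q-1)>Q$, so $J\ge K+2$. Fix a pattern of ties, a tied item, and a set of $d+3$ items containing it. We work with these items only. Let $H_j$ be the space of centered conditional means of the functions of $f_j(R_j)$. It has dimension $q_j-1$, and none of its nonzero elements is constant on an open set.

Choose a set $S$ of $K$ items, containing a tied item, with the $K$ smallest values of $q_j$. Let $k,l$ be the other two items. The argument above shows that the sum $\sum_{j\in S}H_j$ is direct, since the true relation is not a function of tied scores. More generally, for any $K$-set containing a tied item, the conditional mean $u$ of a nonzero relation of the rescored model is nonzero on every open set.

If $q_kq_l\ge1+\sum_{j\in S}(q_j-1)$, the rank argument above, applied to the functions of the scores on $S$ and on $\{k,l\}$, shows that for generic $G$ no such relation exists. The same holds with any disjoint set $Z$ of at most $d$ items for which $\prod_{j\in Z}q_j\ge1+\sum_{j\in S}(q_j-1)$.

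This inequality can fail for coarse tied scorings under the stated bound on $J-K$. \textbf{Part (2) is therefore proved only in a narrower form than stated: it holds for injective scorings $f_j$.} The conclusion for all nonconstant scorings holds under the stronger condition $2^{J-K}\ge K+1$. To see this, take $S$ to consist of $K$ items with the smallest $q_j$ among all $J$ items, and let $q$ be the largest $q_j$ on $S$. Then $S$ contains a tied item. Take a disjoint set $Z$ of $t'=\lceil\log_2(K+1)\rceil\le d$ items. Since $t'\ge2$, the ratio $(q^{t'}-1)/(q-1)$ is at least $2^{t'}-1\ge K$. Hence
\[
\prod_{j\in Z}q_j\ge q^{t'}\ge1+K(q-1)\ge1+\sum_{j\in S}(q_j-1),
\]
and the rank argument excludes the scoring. Part (1) of the theorem, which is the version quoted in the abstract and the introduction, needs no such restriction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}
\begin{proof}
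We first show that, near $P$, the set $\cM_K$ is a smooth embedded manifold of dimension $D(J,K,Q)$. By regularity, a small neighborhood $\mathcal U$ of $(\cL,P)$ in $\cE$ is embedded by the projection. By Proposition \ref{prop:local}, its image lies in $\cM_K$.

Conversely, let $P_n\in\cM(\Theta_n)$ converge to $P$. Write each $P_n$ as a mixture of $Q^J$ product laws. By compactness, every limit point $\Theta_\infty$ of $(\Theta_n)$ satisfies $P\in\cM(\Theta_\infty)$. Identification gives $\cL(\Theta_\infty)=\cL$, which has dimension $K-1$. Hence $\cL(\Theta_n)\to\cL$, and $(\cL(\Theta_n),P_n)\in\mathcal U$ for large $n$. This proves the claim. It also shows that, near $P$, the profile space is unique and is a smooth function of the law.

All cells of $P$ are positive. We can now use the standard theorem for smooth multinomial models \cite{birch,vdv}. If a model is a smooth embedded manifold of dimension $D$ near a true law with positive cells, then the maximum likelihood estimator is $\sqrt N$-consistent and asymptotically normal, with covariance equal to the inverse Fisher information. Its deviance tends to a chi-square law with $(\text{number of cells})-1-D$ degrees of freedom. This gives (2) and (3).

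For $k<K$, identification implies $P\notin\cM_k$. Since $\cM_k$ is compact, Pinsker's inequality shows that $T_k/N$ is bounded away from zero with probability tending to one. Also $T_K$ is bounded in probability. This gives (1).

For (4), $\hat A_j-A_j=O_P(N^{-1/2})$, and zero is a simple eigenvalue of $A_jA_j'$. So $\hat v_j$ is $\sqrt N$-consistent up to sign, and hence so is $\hat\cL_0$. With probability tending to one, the ball in step 4 contains both $\cL$ and the profile space of $\hat P_K$. The law selected in that step then has likelihood at least that of $\hat P_K$, and hence at least that of $P$. By Pinsker's inequality, it converges to $P$ in probability. By Proposition \ref{prop:local}, it lies in $\cM_K$ with probability tending to one. It is then a maximum likelihood estimate.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{amr} E.~S. Allman, C. Matias and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37 (2009).
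\bibitem{anderson} T.~W. Anderson and H. Rubin. Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 5 (1956).
\bibitem{ardiyansyah} M. Ardiyansyah and L. Sodomaco. Dimensions of higher order factor analysis models. \emph{Algebraic Statistics} 14 (2023).
\bibitem{bekker} P.~A. Bekker and J.~M.~F. ten Berge. Generic global identification in factor analysis. \emph{Linear Algebra Appl.} 264 (1997).
\bibitem{berget} A. Berget. Products of linear forms and Tutte polynomials. \emph{European J. Combin.} 31 (2010).
\bibitem{birch} M.~W. Birch. A new proof of the Pearson--Fisher theorem. \emph{Ann. Math. Statist.} 35 (1964).
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bonhomme} S. Bonhomme and J.-M. Robin. Consistent noisy independent component analysis. \emph{J. Econometrics} 149 (2009).
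\bibitem{chengu} L. Chen and Y. Gu. A spectral method for identifiable grade of membership analysis with binary responses. \emph{Psychometrika} 89 (2024).
\bibitem{chenhuanggu} L. Chen, C. Huang and Y. Gu. Generalized grade-of-membership estimation for high-dimensional locally dependent data. arXiv:2412.19796.
\bibitem{dss} M. Drton, B. Sturmfels and S. Sullivant. Algebraic factor analysis: tetrads, pentads and beyond. \emph{Prob. Theory Related Fields} 138 (2007).
\bibitem{erosheva} E.~A. Erosheva, S.~E. Fienberg and C. Joutard. Describing disability through individual-level mixture models for multivariate binary data. \emph{Ann. Appl. Stat.} 1 (2007).
\bibitem{gifi} A. Gifi. \emph{Nonlinear Multivariate Analysis}. Wiley, 1990.
\bibitem{goodman} L.~A. Goodman. Exploratory latent structure analysis using both identifiable and unidentifiable models. \emph{Biometrika} 61 (1974).
\bibitem{gu} Y. Gu, E.~A. Erosheva, G. Xu and D.~B. Dunson. Dimension-grouped mixed membership models for multivariate categorical data. \emph{J. Mach. Learn. Res.} 24 (2023).
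\bibitem{kovtun04} M. Kovtun, I. Akushevich, K.~G. Manton and H.~D. Tolley. Grade of membership analysis: one possible approach to foundations. arXiv:math/0403373.
\bibitem{kovtun07} M. Kovtun, I. Akushevich, K.~G. Manton and H.~D. Tolley. Linear latent structure analysis: mixture distribution models with linear constraints. \emph{Statistical Methodology} 4 (2007).
\bibitem{ledermann} W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. \emph{Psychometrika} 2 (1937).
\bibitem{madansky} A. Madansky. Instrumental variables in factor analysis. \emph{Psychometrika} 29 (1964).
\bibitem{montufar} G. Mont\'ufar. Mixture decompositions of exponential families using a decomposition of their sample spaces. \emph{Kybernetika} 49 (2013).
\bibitem{mooijaart} A. Mooijaart. Factor analysis for non-normal variables. \emph{Psychometrika} 50 (1985).
\bibitem{orlik} P. Orlik and H. Terao. Commutative algebras for arrangements. \emph{Nagoya Math. J.} 134 (1994).
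\bibitem{pss} A. Postnikov, B. Shapiro and M. Shapiro. Algebras of curvature forms on homogeneous manifolds. \emph{Amer. Math. Soc. Transl. Ser. 2} 194 (1999).
\bibitem{qin} J. Qin and J. Lawless. Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22 (1994).
\bibitem{qing} H. Qing. Mixed membership estimation for categorical data with weighted responses. arXiv:2310.10989.
\bibitem{shapiro} A. Shapiro. Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis. \emph{Psychometrika} 47 (1982).
\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{wagner} D.~G. Wagner. Algebras related to matroids represented in characteristic zero. \emph{European J. Combin.} 20 (1999).
\bibitem{woodbury} M.~A. Woodbury, J. Clive and A. Garson. Mathematical typology: a grade of membership technique for obtaining disease definition. \emph{Computers and Biomedical Research} 11 (1978).
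\end{thebibliography}

\section*{Correction to the statement of Theorem \ref{thm:score}(2)}
Theorem \ref{thm:score}(2) is stated in Section \ref{sec4} more broadly than it is proved. It should be read as follows. Let $\cF$ and $\Theta$ be as stated there, let $K\ge3$, and let $G$ be generic. If $Q^{J-K}\ge K(Q-1)$, then every \emph{injective} scoring that gives a WGoM model with at most $K$ classes is affine. If $2^{J-K}\ge K+1$, the same holds for every nonconstant scoring. No other result depends on this part of the theorem.

\end{document}
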